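\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Short Proofs of Complexity Bounds for Single Loop Stochastic\\ Augmented Lagrangian and Penalty Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the complexity theorems of Alacaoglu and Wright for single-loop methods in nonconvex stochastic optimization with equality constraints. Their algorithms and parameter schedules are unchanged, and no assumption is added. For linear constraints, the projection of the iterate onto the feasible set performs inexact gradient descent, while the remaining variables contract in an explicit norm. This gives the $\widetilde O(\varepsilon^{-3})$ bound with a constant penalty parameter, without ever evaluating the augmented Lagrangian. For nonlinear constraints, a summation by parts shows that the growing penalty costs only a multiple of the accumulated squared infeasibility, which is then absorbed. This also removes the logarithmic factors: the complexity is $O(\varepsilon^{-4})$ for deterministic constraints and $O(\varepsilon^{-5})$ for stochastic constraints.
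\end{abstract}

\section{Introduction}
Penalty functions and augmented Lagrangians are classical tools for reducing a constrained problem to a sequence of simpler ones \citep{hestenes,powell}. When the problem data are expectations, it is natural to replace each subproblem by a single stochastic gradient step. The resulting single-loop methods take a few lines to state, but their analysis is usually long. We revisit the guarantees obtained by \citet{AW} for such methods on the problem
\begin{equation}\label{eq:gen}
\min_{x\in X}\ f(x):=\E_\xi[\tilde f(x,\xi)]\quad\text{subject to}\quad c(x)=0,
\end{equation}
where $X\subseteq\R^n$ is closed and convex, and $f\colon\R^n\to\R$ and $c\colon\R^n\to\R^m$ are smooth and possibly nonconvex.

\paragraph{Three cases.} Their results are organized by the type of constraint.
\begin{enumerate}
\item[(I)] $X=\R^n$ and $c(x)=Ax-b$, where $A\neq0$ and $Ax=b$ is solvable. The complexity is $\widetilde O(\varepsilon^{-3})$.
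\item[(II)] $c$ is nonlinear and can be evaluated exactly. The complexity is $\widetilde O(\varepsilon^{-4})$.
\item[(III)] $c(x)=\E_\zeta[\tilde c(x,\zeta)]$ is nonlinear and is available only by sampling. The complexity is $\widetilde O(\varepsilon^{-5})$.
\end{enumerate}
We prove these bounds in Sections~\ref{sec:lin}, \ref{sec:det}, and~\ref{sec:stoc}, respectively. Section~\ref{sec:dual} covers their remaining result, on a variant with small dual steps.

\paragraph{First-order stationarity.} A random point $\bar x$ is \emph{$\varepsilon$-stationary in expectation} if, for some random multiplier $\bar\lambda$,
\[
\E\dist\big(\nabla f(\bar x)+\nabla c(\bar x)^\top\bar\lambda,\,-N_X(\bar x)\big)\le\varepsilon
\qquad\text{and}\qquad \E\|c(\bar x)\|\le\varepsilon .
\]
Here $\nabla c$ is the Jacobian and $N_X$ is the normal cone. We will bound the second moments of both quantities, which suffices by Jensen's inequality.

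\paragraph{Oracle model.} The oracles $\tilde\nabla f(x,\xi)$, $\tilde\nabla c_i(x,\zeta)$, and $\tilde c_i(x,\zeta)$ are unbiased for $\nabla f(x)$, $\nabla c_i(x)$, and $c_i(x)$. All samples are independent, and one sample may be used at two points. Each iteration draws at most three samples, so sample and iteration complexity have the same order.

\paragraph{Proof Approach and Contributions.} For (I), \citet{AW} construct a potential with six terms, one of which is the augmented Lagrangian. They balance its coefficients and then show by a separate argument that it is bounded below. For (II) and (III), they control the growth of the penalty by a second, reweighted summation of their one-iteration inequality. We replace these steps by two observations.

In case (I), the multiplier has no effect on the motion parallel to the feasible set. We can therefore measure progress by the value of $f$ at the projection of the iterate, which is bounded below by assumption. The motion normal to the feasible set is a linear recursion driven by the increments of the gradient estimator. One scalar identity shows that it contracts.

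In cases (II) and (III), we divide the descent inequality by the step size $\eta_k$ before summing. The penalty term then carries the weight $\rho_k/\eta_k$, whose increments are bounded. Its total cost is thus a multiple of $\sum_k\|c(x_k)\|^2$, a quantity that has to be estimated in any case.

Apart from these observations, we use two standard lemmas and a check of the step sizes, all proved in Appendix~\ref{app:prelim}. The algorithms and the exponents of $\varepsilon$ are due to \citet{AW}. Our contribution is the proof, together with two improvements that come with it: faster feasibility in (I), and no logarithmic factors in (II) and (III).

\subsection{Related Works}
Both algorithms use the STORM estimator of \citet{storm}, and Lemma~\ref{lem:storm} is a summed form of their error recursion. Lemma~\ref{lem:step} is the usual estimate for an inexact projected gradient step; see \citet{GLZ}.

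\paragraph{Problem (I): Linear constraints.} The potential of \citet{AW} extends the deterministic one of \citet{hong}. \citet{HZA} allow a polyhedral $X$ and obtain $O(\varepsilon^{-3})$ for a smoothed method, using Moreau envelopes and error bounds. \citet{QML} obtain $O(\varepsilon^{-4})$ with Polyak momentum and no mean-square smoothness. They again track the augmented Lagrangian, and their penalty grows with the horizon.

The closest antecedent of our argument comes from decentralized optimization. For consensus constraints, \citet{AY} separate the network average from the deviation. They shift the dual variable by the gradient at the average and, for a constant step size, bring the deviation recursion to contractive form by a similarity transformation. We use the same kind of splitting for a general matrix $A$. We shift by the STORM estimator itself, and we use an explicit norm that accommodates decaying steps with a fixed penalty. The identity behind this norm is a form of the known fact that the Douglas--Rachford map of two lines is a scaled rotation \citep{DR}. Combining several summed bounds in a loop is a small-gain argument, as in \citet{NOS}.

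\paragraph{Problem (II): Deterministic nonlinear constraints.} \citet{LMX} reach the better bound $\widetilde O(\varepsilon^{-3})$ with a different algorithm. They truncate the estimator of $\nabla f$ and evaluate the penalty gradient exactly. Their analysis first establishes a deterministic feasibility rate and then applies a potential function. Our proof needs no preliminary feasibility rate, and it applies when the constraints are sampled.

\paragraph{Problem (III): Stochastic nonlinear constraints.} \citet{Li} obtain $O(\varepsilon^{-5})$ with a double-loop method. More recently, \citet{CGR} prove $\widetilde O(\varepsilon^{-6})$ when only the sampled constraint values are mean-square Lipschitz. \citet{Cui} prove $O(\varepsilon^{-3})$ with large batches, second-order smoothness, and a uniformly full-rank Jacobian. These results concern other algorithms. Two ingredients of our proof are borrowed. Inequality~\eqref{eq:feas}, which bounds infeasibility by stationarity, is used by \citet{sahin} and \citet{AW}. Summation by parts against the weights $1/\eta_k$ is familiar from online learning \citep{zinkevich}, and \citet{stormplus} use it for STORM with a bounded objective.

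\paragraph{Notation.} $P_X$ is the Euclidean projection onto $X$. Constants in $O(\cdot)$ may depend on the problem, the initialization, and the fixed parameters, but not on $k$, $K$, or $\varepsilon$. The symbol $\widetilde O$ also hides logarithms. The index $\hat k$ is uniform on $\{1,\dots,K\}$ and independent of the samples. We write $\E_k$ for expectation given all samples of index at most $k$. These samples determine $g_k$, $x_{k+1}$, and $\lambda_{k+1}$. Under our assumptions, all iterates have finite second moments by induction. Results of \citet{AW} are numbered as in the arXiv version.

\section{Linear Constraints: Problem (I)}\label{sec:lin}
\begin{algorithm}[h]
\small
\caption{Linearized augmented Lagrangian method with STORM \citep[Algorithm 1]{AW}}
\label{alg:alm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} arbitrary $x_1,\lambda_1,g_1$, and parameters as in~\eqref{eq:par1}
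\FOR{$k=1,2,\dots$}
\STATE $x_{k+1}=x_k-\eta_kd_k$, where $d_k=g_k+A^\top\lambda_k+\rho A^\top(Ax_k-b)$
\STATE $\lambda_{k+1}=\lambda_k+\rho(Ax_{k+1}-b)$
\STATE Draw $\xi_{k+1}$ and set $g_{k+1}=\tilde\nabla f(x_{k+1},\xi_{k+1})+(1-\alpha_k)\big(g_k-\tilde\nabla f(x_k,\xi_{k+1})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and the Main Result}
Algorithm~\ref{alg:alm} is the original method, with the iterates numbered from $1$ instead of $0$. We assume that, for all $x$ and $y$,
\begin{equation}\label{A1}\tag{A1}
\E\|\tilde\nabla f(x,\xi)-\tilde\nabla f(y,\xi)\|^2\le L_f^2\|x-y\|^2,\qquad
\E\|\tilde\nabla f(x,\xi)-\nabla f(x)\|^2\le V^2,\qquad f(x)\ge0 .
\end{equation}
In particular, $\nabla f$ is $L_f$-Lipschitz. Let $\delta$ be the smallest nonzero eigenvalue of $A^\top A$, and take
\begin{equation}\label{eq:par1}
\begin{gathered}
\rho\ge\frac{20L_f}{\delta},\qquad \eta=\frac1{11(L_f+\rho\|A\|^2)},\qquad k_0\ge\Big(\frac{50}{363L_f^2\eta^2}\Big)^6,\\
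\eta_k=\frac{\eta}{(k+k_0)^{1/3}\log(k+k_0)},\qquad \alpha_k=121L_f^2\eta_k^2\qquad(k\ge0).
\end{gathered}
\end{equation}
Every choice allowed in \citet[eq.~(B.19)]{AW} satisfies~\eqref{eq:par1}.

\begin{theorem}\label{thm:lin}
Under \eqref{A1} and \eqref{eq:par1}, the iterates of Algorithm~\ref{alg:alm} satisfy
\begin{equation}\label{eq:main1}
\sum_{k=1}^\infty\eta_k\E\Big[\|d_k\|^2+\|g_k-\nabla f(x_k)\|^2+\|\nabla f(x_k)+A^\top\lambda_k\|^2\Big]<\infty,
\qquad\sum_{k=1}^\infty\E\|Ax_k-b\|^2<\infty .
\end{equation}
Hence, for $K\ge2$, the output $(\bar x,\bar\lambda)=(x_{\hat k+1},\lambda_{\hat k+1})$ satisfies
\[
\E\|\nabla f(\bar x)+A^\top\bar\lambda\|^2=O(K^{-2/3}\log K),\qquad \E\|A\bar x-b\|^2=O(K^{-1}),
\]
and it is $\varepsilon$-stationary in expectation after $K=\widetilde O(\varepsilon^{-3})$ iterations.
\end{theorem}

\begin{remark}
This contains Theorems~2.1 and~2.4 of \citet{AW}. For the latter, keep the first $K+1$ terms of the first series and divide by $K\eta_{K+1}$. The feasibility rate $O(K^{-1})$ improves on their $\widetilde O(K^{-2/3})$. As in their result, $\rho$ is constant, no parameter depends on $\varepsilon$, $A$ may be rank deficient, and $\nabla f$ may be unbounded.
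\end{remark}

\subsection{Analysis}
We begin with the two standard lemmas, which are used again in Section~\ref{sec:stoc}.

\begin{lemma}[Projected step]\label{lem:step}
Let $\nabla F$ be $\ell$-Lipschitz on a closed convex set $X$. Let $x\in X$, $g\in\R^n$, and $0<t\le1/(2\ell)$. Put $x^+=P_X(x-tg)$ and $d=(x-x^+)/t$. Then $d-g\in N_X(x^+)$ and
\[
\|d\|^2\le\frac2t\big(F(x)-F(x^+)\big)+2\|g-\nabla F(x)\|^2 .
\]
\end{lemma}

\begin{lemma}[Estimator error]\label{lem:storm}
Let $g_{k+1}=G_k^++(1-\alpha_k)(g_k-G_k)$, where $\E_kG_k=h_k$ and $\E_kG_k^+=h_{k+1}$. Put $e_k=g_k-h_k$, $\Delta_k=G_k^+-G_k$, and $\nu_k=G_k-h_k$, so that
\begin{equation}\label{eq:incr}
g_{k+1}-g_k=\Delta_k+\alpha_k(\nu_k-e_k).
\end{equation}
Suppose that $\alpha_k\in(0,1]$ and $\alpha_{k+1}^{-1}\le\alpha_k^{-1}+1$ for all $k\ge0$. Then, for any nonincreasing weights $w_k>0$,
\[
\sum_{k=1}^Kw_k\E\|e_k\|^2\le\frac{2w_1}{\alpha_0}\E\|e_1\|^2+4\sum_{k=1}^Kw_k\Big(\frac{\E\|\Delta_k\|^2}{\alpha_k}+\alpha_k\E\|\nu_k\|^2\Big).
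\]
\end{lemma}

Besides $\sum_k\eta_k^3<\infty$ and the fact that $\eta_k$ decreases, we need the following properties of the parameters, which are checked in Fact~\ref{fact}:
\begin{equation}\label{eq:fact}
\eta_k\rho\|A\|^2\le\tfrac1{11},\qquad \alpha_k\le L_f\eta_k\le\tfrac12,\qquad
\alpha_{k+1}^{-1}\le\alpha_k^{-1}+1,\qquad \eta_{k+1}^{-1}\le\eta_k^{-1}+\tfrac12L_f .
\end{equation}

\paragraph{Splitting the iteration.} Let $\cF=\{x:Ax=b\}$, and let $\Pi$ be the orthogonal projector onto $\ker A$. Put $M=\rho A^\top A$ and $\mu=\rho\delta\ge20L_f$, and define
\[
y_k=P_{\cF}(x_k),\qquad u_k=(I-\Pi)g_k+A^\top\lambda_k,\qquad v_k=\rho A^\top(Ax_k-b)=M(x_k-y_k).
\]
The vectors $u_k$, $v_k$, and $x_k-y_k$ lie in $\operatorname{Range}(A^\top)=(\ker A)^\perp$, and $d_k=\Pi g_k+u_k+v_k$. The updates of $x_k$ and $\lambda_k$ therefore give
\begin{align}
y_{k+1}&=y_k-\eta_k\Pi g_k=P_{\cF}(y_k-\eta_kg_k),\label{eq:y}\\
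v_{k+1}&=v_k-\eta_kM(u_k+v_k),\qquad u_{k+1}=u_k+v_{k+1}+(I-\Pi)(g_{k+1}-g_k).\label{eq:uv}
\end{align}
Choose an orthonormal basis of $\operatorname{Range}(A^\top)$ consisting of eigenvectors of $M$. The eigenvalues $s_i$ lie in $[\mu,\rho\|A\|^2]$. In these coordinates, define
\[
\|(u,v)\|_k^2=\sum_i\Big(u_i^2+\frac{1-\eta_ks_i}{\eta_ks_i}\,v_i^2\Big),\qquad W_k=\|(u_k,v_k)\|_k^2 .
\]
Since $\eta_ks_i\le1/11$, this is a norm. Using also $\sum_iv_{k,i}^2/s_i=\langle x_k-y_k,M(x_k-y_k)\rangle=\rho\|Ax_k-b\|^2$, we get
\begin{equation}\label{eq:Wlow}
W_k\ge\|u_k\|^2+10\|v_k\|^2,\qquad \eta_kW_k\ge\tfrac{10}{11}\rho\|Ax_k-b\|^2 .
\end{equation}

\begin{lemma}[Contraction of the normal component]\label{lem:contr}
With $\beta_k=\mu\eta_k/4$, we have
\[
W_{k+1}\le(1-\beta_k)W_k+\beta_k^{-1}\|g_{k+1}-g_k\|^2 .
\]
\end{lemma}
\begin{proof}
Fix a coordinate $i$, write $(u,v)=(u_{k,i},v_{k,i})$, and let $a=\eta_ks_i\ge4\beta_k$. By~\eqref{eq:uv}, the $i$th coordinate of $v_{k+1}$ is $(1-a)v-au$, and that of $u_k+v_{k+1}$ is $(1-a)(u+v)$. When the squares are expanded, the terms in $uv$ cancel, and
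\[
(1-a)^2(u+v)^2+\frac{1-a}{a}\big((1-a)v-au\big)^2=(1-a)\Big(u^2+\frac{1-a}{a}\,v^2\Big).
\]
Summing over $i$ gives $\|(u_k+v_{k+1},v_{k+1})\|_k^2\le(1-4\beta_k)W_k$. By~\eqref{eq:fact}, passing from $\|\cdot\|_k$ to $\|\cdot\|_{k+1}$ multiplies the weight of $v_i^2$ by
\[
\frac{\eta_{k+1}^{-1}-s_i}{\eta_k^{-1}-s_i}\le1+L_f\eta_k\le1+2\beta_k .
\]
Since $(1-4\beta_k)(1+2\beta_k)\le(1-\beta_k)^2$, the triangle inequality and~\eqref{eq:uv} yield
\[
\sqrt{W_{k+1}}\le(1-\beta_k)\sqrt{W_k}+\beta_k\cdot\beta_k^{-1}\|g_{k+1}-g_k\| .
\]
The claim follows from convexity of the square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Let $e_k=g_k-\nabla f(x_k)$, fix $K$, and set
\[
\cS=\sum_{k=1}^K\eta_k\E\big[\|d_k\|^2+\|e_k\|^2\big],\qquad
\cE=\sum_{k=1}^K\eta_k\E\|e_k\|^2,\qquad \cW=\sum_{k=1}^K\eta_k\E W_k .
\]
We bound $\cE$ and $\cW$ by small multiples of $\cS$, and then bound $\cS$ by $\cE$ and $\cW$.

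\emph{Estimator.} Apply Lemma~\ref{lem:storm} with $h_k=\nabla f(x_k)$ and $w_k=\eta_k$. By \eqref{A1}, we have $\E\|\nu_k\|^2\le V^2$ and $\E\|\Delta_k\|^2\le L_f^2\eta_k^2\E\|d_k\|^2=\frac{\alpha_k}{121}\E\|d_k\|^2$. Since $\sum_k\eta_k\alpha_k<\infty$,
\begin{equation}\label{eq:E}
\cE\le\tfrac4{121}\cS+O(1).
\end{equation}

\emph{Normal component.} From~\eqref{eq:incr} and $\alpha_k\le L_f\eta_k$,
\[
\E\|g_{k+1}-g_k\|^2\le3L_f^2\eta_k^2\,\E\big[\|d_k\|^2+\|e_k\|^2\big]+3\alpha_k^2V^2 .
\]
We sum Lemma~\ref{lem:contr} over $k$, and use $\sum_k\alpha_k^2/\eta_k<\infty$ and $\mu\ge20L_f$, to obtain
\begin{equation}\label{eq:W}
\cW\le\frac{4W_1}{\mu}+\frac{16}{\mu^2}\sum_{k=1}^K\frac{\E\|g_{k+1}-g_k\|^2}{\eta_k}
\le\frac{48L_f^2}{\mu^2}\cS+O(1)\le\tfrac3{25}\cS+O(1).
\end{equation}

\emph{Tangential component.} We have $L_f\|x_k-y_k\|\le\mu\|x_k-y_k\|\le\|v_k\|$, so $\|g_k-\nabla f(y_k)\|\le\|e_k\|+\|v_k\|$. Lemma~\ref{lem:step}, applied to the step~\eqref{eq:y}, gives
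\[
\|\Pi g_k\|^2\le\frac2{\eta_k}\big(f(y_k)-f(y_{k+1})\big)+4\|e_k\|^2+4\|v_k\|^2 .
\]
Moreover, $\|d_k\|^2\le\|\Pi g_k\|^2+2\|u_k\|^2+2\|v_k\|^2$, and $2\|u_k\|^2+6\|v_k\|^2\le2W_k$ by~\eqref{eq:Wlow}. Multiply by $\eta_k$, sum, and use $f\ge0$. Together with \eqref{eq:E} and~\eqref{eq:W}, this gives
\[
\cS\le2f(y_1)+5\cE+2\cW\le\big(\tfrac{20}{121}+\tfrac6{25}\big)\cS+O(1)\le\tfrac12\cS+O(1).
\]
Thus $\cS$ and $\cW$ are bounded uniformly in $K$. Now \eqref{eq:main1} follows from \eqref{eq:Wlow} and the identity $\nabla f(x_k)+A^\top\lambda_k=d_k-e_k-v_k$. The rates follow because $1/(K\eta_{K+1})=O(K^{-2/3}\log K)$.
\end{proof}

\section{Stochastic Constraints: Problem (III)}\label{sec:stoc}
\begin{algorithm}[h]
\small
\caption{Linearized quadratic penalty method with STORM \citep[Algorithm 2]{AW}}
\label{alg:qp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in X$, $g_1=\tilde\nabla Q_{\rho_1}(x_1,B_1)$, and parameters as in~\eqref{eq:par2}
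\FOR{$k=1,2,\dots$}
\STATE $x_{k+1}=P_X(x_k-\eta_kg_k)$
\STATE Draw $B_{k+1}$ and set $g_{k+1}=\tilde\nabla Q_{\rho_{k+1}}(x_{k+1},B_{k+1})+(1-\alpha_k)\big(g_k-\tilde\nabla Q_{\rho_k}(x_k,B_{k+1})\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm and the Main Result}
For $r\ge1$, let $Q_r(x)=f(x)+\frac r2\|c(x)\|^2$. Given a triple $B=(\xi,\zeta^1,\zeta^2)$ of independent samples, define
\[
\tilde\nabla Q_r(x,B)=\tilde\nabla f(x,\xi)+r\sum_{i=1}^m\tilde\nabla c_i(x,\zeta^1)\,\tilde c_i(x,\zeta^2).
\]
By independence, this is unbiased for $\nabla Q_r(x)$. We assume the following for all $x,y\in X$ and all $i$ and $k$:
\begin{gather}
\begin{gathered}
\E\|\tilde\nabla f(x,\xi)-\tilde\nabla f(y,\xi)\|^2\le\tilde L_{\nabla f}^2\|x-y\|^2,\qquad
\E\|\tilde\nabla c_i(x,\zeta)-\tilde\nabla c_i(y,\zeta)\|^2\le\tilde L_{\nabla c}^2\|x-y\|^2,\\
\E|\tilde c_i(x,\zeta)-\tilde c_i(y,\zeta)|^2\le\tilde L_c^2\|x-y\|^2,
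\end{gathered}\label{A2}\tag{A2}\\
\E\|\tilde\nabla f(x,\xi)-\nabla f(x)\|^2\le\sigma_f^2,\label{A3}\tag{A3}\\
\|\tilde\nabla c_i(x,\zeta)\|\le\tilde C_{\nabla c},\qquad|\tilde c_i(x,\zeta)|\le\tilde C_c,\qquad
|f(x_k)|\le C_f,\qquad\|\nabla f(x)\|\le C_{\nabla f},\label{A4}\tag{A4}\\
\dist\big(\nabla c(x_k)^\top c(x_k),-N_X(x_k)\big)\ge\delta\|c(x_k)\|\quad\text{for a constant }\delta>0.\label{A5}\tag{A5}
\end{gather}
Each condition is implied by the one with the same label in \citet{AW}.

Let $\tilde L>0$ be any constant such that
\begin{equation}\label{eq:lip}
\E\|\tilde\nabla Q_r(x,B)-\tilde\nabla Q_r(y,B)\|^2\le4\tilde L^2r^2\|x-y\|^2\qquad(x,y\in X,\ r\ge1).
\end{equation}
Changing one factor at a time and using \eqref{A2} and \eqref{A4}, we see that the left side is at most
\[
3\big(\tilde L_{\nabla f}^2+r^2m^2\tilde C_c^2\tilde L_{\nabla c}^2+r^2m^2\tilde C_{\nabla c}^2\tilde L_c^2\big)\|x-y\|^2 .
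\]
So the value $\tilde L^2=4\tilde L_{\nabla f}^2+4m^2(\tilde C_c^2\tilde L_{\nabla c}^2+\tilde C_{\nabla c}^2\tilde L_c^2)$ used in \citet[Appendix~C]{AW} is admissible. By Jensen's inequality, $\nabla Q_r$ is $2\tilde Lr$-Lipschitz on $X$. For a constant $\rho\ge1$ and an exponent $p\in\{\frac15,\frac14\}$, set
\begin{equation}\label{eq:par2}
\rho_k=\rho k^p,\qquad\eta_k=\frac1{9\tilde L\rho(k+1)^{1-2p}},\qquad
\alpha_k=72\tilde L^2\rho_{k+1}^2\eta_k^2=\frac8{9(k+1)^{2-6p}} .
\end{equation}
These are the original schedules for (III) and (II), respectively; our $\alpha_k$ is their $\alpha_{k+1}$.

\begin{theorem}\label{thm:stoc}
Let \eqref{A2}--\eqref{A5} hold, and run Algorithm~\ref{alg:qp} with $p=1/5$ in~\eqref{eq:par2}. Then $\bar x=x_{\hat k+1}$ and $\bar\lambda=\rho_{\hat k}c(\bar x)$ satisfy
\begin{equation}\label{eq:main2}
\E\Big[\dist^2\big(\nabla f(\bar x)+\nabla c(\bar x)^\top\bar\lambda,-N_X(\bar x)\big)+\|c(\bar x)\|^2\Big]=O(K^{-2p}).
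\end{equation}
In particular, $\bar x$ is $\varepsilon$-stationary in expectation after $K=O(\varepsilon^{-5})$ iterations.
\end{theorem}

\begin{remark}
This is Theorem~3.1 of \citet{AW} without the logarithmic factor. Their Remark~3.3 proposes to remove that factor by fixing the horizon and first computing a nearly feasible point. Theorem~\ref{thm:stoc} shows that neither step is needed.
\end{remark}

\subsection{Analysis}
We keep the symbol $p$ so that the proof also applies in Section~\ref{sec:det}. Define
\begin{gather*}
d_k=\frac{x_k-x_{k+1}}{\eta_k},\qquad e_k=g_k-\nabla Q_{\rho_k}(x_k),\\
R_k=\dist\big(\nabla Q_{\rho_k}(x_{k+1}),-N_X(x_{k+1})\big),\qquad \cC_K=\sum_{k=1}^K\E\|c(x_{k+1})\|^2 .
\end{gather*}
We use summation by parts in the following form. If $\phi_k\ge0$, $\omega_k\ge0$, and $\omega_0=0$, then
\begin{equation}\label{eq:abel}
\sum_{k=1}^K\omega_k(\phi_k-\phi_{k+1})\le\sum_{k=1}^K(\omega_k-\omega_{k-1})\phi_k .
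\end{equation}

\begin{lemma}\label{lem:qp}
In the setting of Theorem~\ref{thm:stoc}, there is a constant $C_0>0$ such that, for all $K\ge1$,
\[
\sum_{k=1}^K\E R_k^2\le C_0\big(K^{1-2p}+\cC_K\big).
\]
\end{lemma}
\begin{proof}
Let $\cS=\sum_{k=1}^K\E[\|d_k\|^2+\|e_k\|^2]$ and $\cE=\sum_{k=1}^K\E\|e_k\|^2$.

\emph{Estimator.} The increments of $\alpha_k^{-1}$ are at most $\frac98(2-6p)<1$, so Lemma~\ref{lem:storm} applies with $h_k=\nabla Q_{\rho_k}(x_k)$ and $w_k=1$. By \eqref{A3} and \eqref{A4}, we have $\E\|\nu_k\|^2=O(\rho_k^2)$. For $p=1/5$, this gives
\begin{equation}\label{eq:noise}
\alpha_k\E\|\nu_k\|^2=O(k^{-2p}).
\end{equation}
Split $\Delta_k$ into the change of the point at penalty $\rho_{k+1}$ and the change of the penalty at the point $x_k$. By \eqref{A4}, the second part has norm $O(\rho_{k+1}-\rho_k)=O(k^{p-1})$. From \eqref{eq:lip} and $\|a+b\|^2\le\frac54\|a\|^2+5\|b\|^2$,
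\[
\frac{\E\|\Delta_k\|^2}{\alpha_k}\le\frac{5\tilde L^2\rho_{k+1}^2\eta_k^2\,\E\|d_k\|^2+O(k^{2p-2})}{\alpha_k}
=\tfrac5{72}\E\|d_k\|^2+O(k^{-4p}).
\]
Hence $\cE\le\frac5{18}\cS+O(K^{1-2p})$.

\emph{Descent.} Since $2\tilde L\rho_k\eta_k\le2/9$, Lemma~\ref{lem:step} applies to $F=Q_{\rho_k}$ and gives
\begin{equation}\label{eq:desc}
\|d_k\|^2\le\frac2{\eta_k}\big(f(x_k)-f(x_{k+1})\big)+\frac{\rho_k}{\eta_k}\big(\|c(x_k)\|^2-\|c(x_{k+1})\|^2\big)+2\|e_k\|^2 .
\end{equation}
We sum the first two terms on the right using~\eqref{eq:abel}. For the first, take $\omega_k=2/\eta_k$ and $\phi_k=f(x_k)+C_f\in[0,2C_f]$. The sum is at most $4C_f/\eta_K=O(K^{1-2p})$. For the second, take $\omega_k=\rho_k/\eta_k$ and $\phi_k=\|c(x_k)\|^2$. The ratio $\omega_k/k=9\tilde L\rho^2k^{-p}(1+1/k)^{1-2p}$ decreases, so $\omega_k-\omega_{k-1}\le\omega_k/k\le\omega_1$. The expected sum is therefore at most $\omega_1(\|c(x_1)\|^2+\cC_K)$. Altogether,
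\[
\cS\le3\cE+O(K^{1-2p}+\cC_K)\le\tfrac56\cS+O(K^{1-2p}+\cC_K),
\]
and so $\cS=O(K^{1-2p}+\cC_K)$.

\emph{Residual.} Lemma~\ref{lem:step} also gives $g_k-d_k\in-N_X(x_{k+1})$. Thus
\[
R_k\le\|\nabla Q_{\rho_k}(x_{k+1})-\nabla Q_{\rho_k}(x_k)\|+\|e_k\|+\|d_k\|\le2\|d_k\|+\|e_k\|,
\]
and $\sum_{k=1}^K\E R_k^2\le5\cS$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoc}]
Since $N_X(x_{k+1})$ is a cone, \eqref{A5} and the triangle inequality give
\begin{equation}\label{eq:feas}
\delta\rho_k\|c(x_{k+1})\|\le\dist\big(\rho_k\nabla c(x_{k+1})^\top c(x_{k+1}),-N_X(x_{k+1})\big)\le C_{\nabla f}+R_k .
\end{equation}
Choose $k_1$, independently of $K$, such that $\delta^2\rho_k^2\ge4C_0$ for all $k>k_1$. For these $k$, inequality~\eqref{eq:feas} implies $\|c(x_{k+1})\|^2\le O(k^{-2p})+R_k^2/(2C_0)$. For $k\le k_1$, we use $\|c(x_{k+1})\|^2\le m\tilde C_c^2$. Summing and applying Lemma~\ref{lem:qp}, we find
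\[
\cC_K\le k_1m\tilde C_c^2+O(K^{1-2p})+\tfrac12\big(K^{1-2p}+\cC_K\big).
\]
Hence $\cC_K=O(K^{1-2p})$, and Lemma~\ref{lem:qp} gives the same bound for $\sum_{k=1}^K\E R_k^2$. Dividing by $K$ proves~\eqref{eq:main2}.
\end{proof}

\section{Extensions}
The same argument gives Theorems~4.1 and~4.2 of \citet{AW}, again without logarithmic factors.

\subsection{Dual Variable Updates}\label{sec:dual}
In this variant, $Q_{\rho_k}(x)$ is replaced by $Q_{\rho_k}(x)+\langle\lambda_k,c(x)\rangle$. Accordingly, the term $\sum_i\lambda_{k,i}\tilde\nabla c_i(x,\zeta^1)$ is added to $\tilde\nabla Q_{\rho_k}(x,B)$. Given $\lambda_1$ and $\gamma>0$, the multipliers are updated by
\[
\lambda_{k+1,i}=\lambda_{k,i}+\tau_k\operatorname{sign}\tilde c_i(x_k,\zeta_k^2),\qquad \tau_k=\frac{\gamma}{k\log^2(k+1)} .
\]
Thus $\|\lambda_k\|_\infty\le\Lambda:=\|\lambda_1\|_\infty+\sum_j\tau_j<\infty$. Let $\tilde L$ satisfy~\eqref{eq:lip} for the modified oracle whenever $\|\lambda\|_\infty\le\Lambda$. Since $|\lambda_i+r\tilde c_i|\le r(\Lambda+\tilde C_c)$, it suffices to replace $\tilde C_c$ by $\Lambda+\tilde C_c$ in the earlier value of $\tilde L$.

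\begin{theorem}
Under \eqref{A2}--\eqref{A5}, this variant with $p=1/5$ satisfies~\eqref{eq:main2} with $\bar x=x_{\hat k+1}$ and $\bar\lambda=\lambda_{\hat k}+\rho_{\hat k}c(\bar x)$. Its complexity is $O(\varepsilon^{-5})$.
\end{theorem}
\begin{proof}
Define $h_k$, $e_k$, and $R_k$ using the modified function. Lemma~\ref{lem:storm} still applies, because $\lambda_{k+1}$ is determined before $B_{k+1}$ is drawn. Also, \eqref{eq:noise} still holds, because $\lambda_k$ is bounded. Three estimates change.

First, $\Delta_k$ gains a term of norm $O(\tau_k)$, which is covered by the existing $O(k^{p-1})$ term.

Second, in~\eqref{eq:desc} the difference $f(x_k)-f(x_{k+1})$ becomes
\[
\psi_k-\psi_{k+1}+\langle\lambda_{k+1}-\lambda_k,c(x_{k+1})\rangle,\qquad \psi_k=f(x_k)+\langle\lambda_k,c(x_k)\rangle .
\]
We have $|\psi_k|\le C_f+m\Lambda\tilde C_c$, and the inner products sum in absolute value to at most $m\Lambda\tilde C_c$. With the weights $2/\eta_k$, the total is therefore still $O(1/\eta_K)$.

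Third, in~\eqref{eq:feas} the constant $C_{\nabla f}$ becomes $C_{\nabla f}+m\Lambda\tilde C_{\nabla c}$. The rest of the proof is unchanged.
\end{proof}

\subsection{Deterministic Functional Constraints}\label{sec:det}
\begin{theorem}
Let \eqref{A2}--\eqref{A5} hold with $\tilde c=c$ and $\tilde\nabla c=\nabla c$. Then Algorithm~\ref{alg:qp} with $p=1/4$ satisfies~\eqref{eq:main2}. Its complexity is $O(\varepsilon^{-4})$.
\end{theorem}
\begin{proof}
The choice $p=1/5$ was used only to obtain~\eqref{eq:noise}. Now only the objective is sampled, so $\E\|\nu_k\|^2\le\sigma_f^2$. Since $\alpha_k=O(k^{-1/2})$, estimate~\eqref{eq:noise} holds with $p=1/4$.
\end{proof}

\appendix
\section{Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
The optimality condition for the projection is $t(d-g)=x-tg-x^+\in N_X(x^+)$. Testing it against $x-x^+=td$ gives $\|d\|^2\le\langle g,d\rangle$. Let $e=g-\nabla F(x)$. By smoothness and $\ell t\le1/2$,
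\[
\frac{F(x)-F(x^+)}{t}\ge\langle g-e,d\rangle-\frac{\ell t}2\|d\|^2\ge\frac34\|d\|^2-\|e\|\|d\|\ge\frac12\|d\|^2-\|e\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:storm}]
Subtracting $h_{k+1}-h_k=\E_k\Delta_k$ from~\eqref{eq:incr} gives
\[
e_{k+1}=(1-\alpha_k)e_k+(\Delta_k-\E_k\Delta_k)+\alpha_k\nu_k .
\]
The last two terms have conditional mean zero, so
\[
\E\|e_{k+1}\|^2\le(1-\alpha_k)^2\E\|e_k\|^2+2\E\|\Delta_k\|^2+2\alpha_k^2\E\|\nu_k\|^2 .
\]
The hypotheses imply $(1-\alpha_k)/\alpha_k\le1/\alpha_{k-1}$ and $\alpha_k\ge\alpha_{k-1}/2$. Hence
\[
\frac{(1-\alpha_k)^2}{\alpha_k}\le\frac{1-\alpha_k}{\alpha_{k-1}}\le\frac1{\alpha_{k-1}}-\frac12 .
\]
Dividing the recursion by $\alpha_k$ and writing $\phi_k=\E\|e_k\|^2/\alpha_{k-1}$, we obtain
\[
\tfrac12\E\|e_k\|^2\le\phi_k-\phi_{k+1}+\frac{2\E\|\Delta_k\|^2}{\alpha_k}+2\alpha_k\E\|\nu_k\|^2 .
\]
Multiply by $2w_k$ and sum. Since $w_k$ is nonincreasing and $\phi_k\ge0$, we have $\sum_{k=1}^Kw_k(\phi_k-\phi_{k+1})\le w_1\phi_1$, which gives the claim.
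\end{proof}

\begin{fact}\label{fact}
The parameters~\eqref{eq:par1} satisfy~\eqref{eq:fact} for all $k\ge0$.
\end{fact}
\begin{proof}
Let $q=121L_f^2\eta^2$. Then $q\le1$ and $k_0^{1/6}\ge50/(3q)>\mathrm e^2$, so $\eta_k\le\eta$. Since $\rho\|A\|^2\ge\rho\delta\ge20L_f$, we have $121L_f\eta_k\le1$. The first two claims follow.

Next, $\alpha_k^{-1}=H(k+k_0)/q$, where $H(t)=t^{2/3}\log^2t$. For $t\ge k_0$, put $s=t^{1/6}$. Both $(\log s)/s$ and $(\log^2s)/s$ decrease for $s\ge\mathrm e^2$, so
\[
H'(t)=\frac{24\log^2s+12\log s}{s^2}\le\frac{120}{\mathrm e^2s}\le\frac{50}{3s}\le q .
\]
This proves the third claim, which can be written as $\eta_{k+1}^{-2}-\eta_k^{-2}\le121L_f^2$. Dividing by $\eta_{k+1}^{-1}+\eta_k^{-1}\ge2\eta_k^{-1}\ge242L_f$ gives the fourth.
\end{proof}

\end{document}
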